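\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\Id}{{\mathbf1}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\clA}{{\mathcal A}}
\newcommand{\clE}{{\mathcal E}}
\newcommand{\clF}{{\mathcal F}}
\newcommand{\clJ}{{\mathcal J}}
\newcommand{\clR}{{\mathcal R}}
\newcommand{\clS}{{\mathcal S}}
\newcommand{\clV}{{\mathcal V}}
\newcommand{\bfA}{{\mathbf A}}
\newcommand{\bfB}{{\mathbf B}}
\newcommand{\bfD}{{\mathbf D}}
\newcommand{\bfF}{{\mathbf F}}
\newcommand{\bfK}{{\mathbf K}}
\newcommand{\bfx}{{\mathbf x}}
\newcommand{\bfPi}{{\mathbf\Pi}}
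\newcommand{\Sg}{\varSigma}
\newcommand{\rmd}{{\mathrm d}}
\newcommand{\rme}{{\mathrm e}}
\newcommand{\rmi}{{\mathrm i}}

\begin{document}
\title[Second-Order Suboptimality of Ensemble Feedbacks]
{Second-Order Suboptimality of Relaxed Ensemble Feedbacks near Stabilizable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\sc MSC2020}: 49N10, 93B52, 93D15.
{\sc Keywords}: parameter-dependent systems, ensemble feedback, algebraic Riccati equation, suboptimality}

\begin{abstract}
The feedback that Guth, Kunisch, and Rodrigues obtain from an ensemble of $N$ linear systems is embedded, as the end point $\theta=\infty$, in a family of Riccati feedbacks. For fixed finite $\theta$, any stabilizable plant, and ensembles from a bounded set that are sufficiently close to the plant in mean square, the feedback is stabilizing and its relative suboptimality is $O((b+v^2)^2)$. Here $b$ is the norm of the mean deviation of the system matrices from the plant, and $v^2$ is their mean square deviation. The exponents are sharp, the constants are independent of $N$, and ensemble stabilizability is not required. For the original feedback, the same bound holds for all ensembles in a small ball around the plant if and only if the uncontrolled plant is stable.
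\end{abstract}

\maketitle

\section{Introduction}
When the matrix $\clA_\sigma$ of a control system $\dot x=\clA_\sigma x+Bu$ is unknown, a feedback has to be computed from candidate models $\clA_{\sigma_1},\dots,\clA_{\sigma_N}$. Guth, Kunisch, and Rodrigues~\cite{GKR} solve the Riccati equation of the extended system in which all candidates receive the same input, and evaluate the resulting feedback at $N$ copies of the measured state. They assume that the extended system is stabilizable. Their main estimate \cite[Thm.~3.6]{GKR} bounds the suboptimality by a multiple of $\delta=\max_i\|\clA_{\sigma_i}-\clA_\sigma\|$, provided that the closed-loop state decays. Decay follows from a smallness condition on $\delta$ \cite[Cor.~3.9]{GKR}. Both the constant and the condition depend on $N$ and on the extended Riccati solution. We shall see that the condition can only hold if $\clA_\sigma$ is already stable.

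In this work we obtain a second-order estimate, uniform in $N$, which covers unstable plants. Instead of requiring every copy to equal the measured state, we require this only of their mean, and we penalize their spread with a weight $\theta\in[0,\infty]$. The feedback of~\cite{GKR} corresponds to $\theta=\infty$. Whenever it is defined, the other feedbacks are computed from the same Riccati solution. Let $b\le v\le\delta$ be the norm of the mean and the root mean square norm of the deviations $\clA_{\sigma_i}-\clA_\sigma$. For stabilizable $(\clA_\sigma,B)$ we prove the following.
\begin{itemize}
\item For fixed $\theta<\infty$, candidates in a bounded set, and small $v$, the feedback is stabilizing, with relative suboptimality at most $C(b+v^2)^2$. This is $O(\delta^2)$, and $O(\delta^4)$ for centered ensembles. Neither $C$ nor the threshold for $v$ depends on $N$. The extended system need not be stabilizable (Theorem~\ref{thm:main}).
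\item For $\theta=\infty$, the same bound holds if $\clA_\sigma$ is stable and $\delta$ is small. Under the hypotheses of \cite[Thm.~3.6]{GKR} alone, a quadratic bound holds with a constant that depends on the ensemble (Theorems~\ref{thm:main} and~\ref{thm:same}).
\item If $\clA_\sigma$ is not stable, no uniform bound holds for $\theta=\infty$. If $\clA_\sigma$ has an eigenvalue with positive real part, the relative suboptimality is at least $cN$ for every stabilizable extended system with small $\delta$ (Theorem~\ref{thm:nec}). Hence the feedback has to be modified to obtain the first result.
\end{itemize}

Section~\ref{sec:ext} fixes the notation and recalls two tools. The feedbacks are defined and analyzed in Section~\ref{sec:fb}. In Section~\ref{sec:ex} we return to three examples from~\cite{GKR}.

\subsection{Related Literature}
The closest work is~\cite{GKR}; all comparisons and statement numbers refer to its arXiv version. The construction is carried over to finite-horizon tracking in Hilbert spaces in~\cite{GKR2}. On a finite horizon, the averaged problem with a common input converges as the distribution of the models concentrates~\cite{PPF}. On the infinite horizon a common input is much more restrictive. For instance, over a perfect compact parameter set, bounded feedback through a common finite-dimensional input cannot exponentially stabilize an unstable family~\cite{SW}.

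For a Riccati feedback computed from a \emph{single} inexact model, suboptimality of second order in the model error is well known; see~\cite{MTR,SF} for discrete time. We use the same passage from gain error to cost. The new step is the perturbation estimate for the ensemble in Lemma~\ref{lem:value}. Standard Riccati perturbation theory does not apply there, because $N\ge2$ identical unstable systems with a common input are not stabilizable. Other authors minimize the averaged closed-loop cost over a shared feedback directly~\cite{Fuj,Bet}. In Section~\ref{sec:best} we compare with the infinite-horizon optimum over static gains.

The matrix operation in~\eqref{eq:formula} below is also known. It is a resolvent composition \cite{Com,Cor}, which generalizes the resolvent average of~\cite{BMW}. We are not aware of an earlier use of it for ensemble feedback.

\section{The Extended System and Riccati Feedback}\label{sec:ext}
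Fix $B\in\bbR^{n\times m}$ and $\alpha>0$. Parameters serve only as labels, so an ensemble $\Sg=(\sigma_i)_{i=1}^N$, $N\ge2$, stands for an arbitrary sequence of matrices $\clA_{\sigma_i}\in\bbR^{n\times n}$. A matrix is \emph{stable} if all its eigenvalues have negative real part. We write $\|\cdot\|$ for Euclidean and operator norms, $\Id$ for identity matrices, and $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle_2$ for the norm and scalar product of $L^2=L^2(0,\infty)$. Functions in $W\coloneqq\{x\in L^2\mid\dot x\in L^2\}$ tend to zero at infinity.

Let $\clE z\coloneqq[z^\top\ \cdots\ z^\top]^\top\in\bbR^{nN}$, $\bfA_\Sg\coloneqq\operatorname{diag}(\clA_{\sigma_1},\dots,\clA_{\sigma_N})$, and $\bfB\coloneqq\clE B$. The extended system and its cost are
\begin{equation}\label{eq:ext}
\dot\bfx=\bfA_\Sg\bfx+\bfB u,\qquad
\clJ(\bfx,u)\coloneqq\frac1{2N}\|\bfx\|_2^2+\frac\alpha2\|u\|_2^2 .
\end{equation}
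A solution $(\bfx,u)\in W\times L^2$ is called \emph{admissible}. The blocks of $\bfx$ are denoted by $x_i$, and a bar denotes the mean over $i$, so that $\bar x=\frac1N\clE^\top\bfx$. As in~\cite{GKR}, $\Sg$ is \emph{ensemble stabilizable} if $(\bfA_\Sg,\bfB)$ is stabilizable. Then each $(\clA_{\sigma_i},B)$ is stabilizable, and the converse holds if the $\clA_{\sigma_i}$ have pairwise disjoint spectra \cite[Lem.~2.6]{GKR}. For ensemble stabilizable $\Sg$, there is a unique $\bfPi_\Sg\succ0$ with
\begin{equation}\label{eq:bigRic}
\bfA_\Sg^\top\bfPi_\Sg+\bfPi_\Sg\bfA_\Sg-\frac1\alpha\bfPi_\Sg\bfB\bfB^\top\bfPi_\Sg+\frac1N\Id=0 .
\end{equation}
With $\bfK\coloneqq\frac1\alpha\bfB^\top\bfPi_\Sg$, the matrix $\bfA_\Sg-\bfB\bfK$ is stable, and the minimum of $2\clJ$ for given $\bfx(0)$ is $\langle\bfx(0),\bfPi_\Sg\bfx(0)\rangle$.

For a single stabilizable pair $(\clA_\sigma,B)$, define $\Pi_\sigma\succ0$, $K_\sigma$, and $\rho$ by
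\[
\clA_\sigma^\top\Pi_\sigma+\Pi_\sigma\clA_\sigma-\frac1\alpha\Pi_\sigma BB^\top\Pi_\sigma+\Id=0,\qquad
K_\sigma\coloneqq\frac1\alpha B^\top\Pi_\sigma,\qquad\rho\coloneqq\|\Pi_\sigma\| .
\]
Stabilizability is an open property, and $\Pi_\sigma$ depends continuously on $\clA_\sigma$; see \cite{AM,LR} for these standard facts. The Riccati equation shows that every solution of $\dot x=\clA_\sigma x+Bu+g$ satisfies
\begin{equation}\label{eq:square}
\frac{\rmd}{\rmd t}\langle x,\Pi_\sigma x\rangle
=-\|x\|^2-\alpha\|u\|^2+\alpha\|u+K_\sigma x\|^2+2\langle\Pi_\sigma x,g\rangle .
\end{equation}
It also shows that the optimal pair $(x_\sigma,u_\sigma)$ and $p_\sigma\coloneqq\Pi_\sigma x_\sigma$ satisfy
\begin{equation}\label{eq:adj}
\dot p_\sigma=-\clA_\sigma^\top p_\sigma-x_\sigma,\qquad\alpha u_\sigma=-B^\top p_\sigma .
\end{equation}

\subsection{Relation between Gain Error and Cost}
For $K\in\bbR^{m\times n}$, let $x$ solve $\dot x=(\clA_\sigma-BK)x$, $x(0)=x_\circ$, and set
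\[
\clJ_\sigma(K;x_\circ)\coloneqq\frac12\|x\|_2^2+\frac\alpha2\|Kx\|_2^2,\qquad
\clJ_\sigma^*(x_\circ)\coloneqq\frac12\langle x_\circ,\Pi_\sigma x_\circ\rangle .
\]
We measure suboptimality by the relative loss
\[
\clR_\sigma(K)\coloneqq\sup_{x_\circ\ne0}
\frac{\clJ_\sigma(K;x_\circ)-\clJ_\sigma^*(x_\circ)}{\clJ_\sigma^*(x_\circ)}\in[0,\infty],
\]
which is finite if and only if $\clA_\sigma-BK$ is stable.

\begin{lemma}\label{lem:gain}
Let $(\clA_\sigma,B)$ be stabilizable and let $\Delta\coloneqq K-K_\sigma$.
\begin{enumerate}
\item[(i)] If $\sqrt\alpha\|\Delta\|\le\eta<1$, then $\clA_\sigma-BK$ is stable and $\clR_\sigma(K)\le\eta^2/(1-\eta^2)$.
\item[(ii)] If $\clA_\sigma-BK$ is stable, then
\[
\clJ_\sigma(K;x_\circ)-\clJ_\sigma^*(x_\circ)\ge\frac{\alpha\|\Delta x_\circ\|^2}{4\tr(BK-\clA_\sigma)},
\qquad
\clR_\sigma(K)\ge\frac{\alpha\|\Delta\|^2}{2\rho\tr(BK-\clA_\sigma)} .
\]
\end{enumerate}
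\end{lemma}
\begin{proof}
In case (i), \eqref{eq:square} gives $\frac{\rmd}{\rmd t}\langle x,\Pi_\sigma x\rangle\le-(1-\eta^2)\|x\|^2$. So $F\coloneqq\clA_\sigma-BK$ is stable in both cases, and integrating~\eqref{eq:square} yields
\begin{equation}\label{eq:loss}
\clJ_\sigma(K;x_\circ)-\clJ_\sigma^*(x_\circ)=\frac\alpha2\|\Delta x\|_2^2 .
\end{equation}
In case (i) the right-hand side is at most $\eta^2\clJ_\sigma(K;x_\circ)$, which gives the bound.

For (ii), let $Q_s\coloneqq\alpha\Delta^\top\Delta+s\Id$, $s\ge0$, and let $Z_s$ solve $F^\top Z_s+Z_sF+Q_s=0$. For $s>0$ we have $Z_s\succ0$ and $\tr(Z_s^{-1}Q_s)=-2\tr F$, hence $Q_s\preceq(-2\tr F)Z_s$. Let $s\to0$ and note that~\eqref{eq:loss} equals $\frac12\langle x_\circ,Z_0x_\circ\rangle$.
\end{proof}

\subsection{The Trace of the Extended Gain}
Let $h(M)$ be the sum of the positive real parts of the eigenvalues of $M$, counted with multiplicity. Put $G_i(s)\coloneqq(s\Id-\clA_{\sigma_i})^{-1}B$ and, for ensemble stabilizable $\Sg$, $T(s)\coloneqq\Id+\bfK(s\Id-\bfA_\Sg)^{-1}\bfB$. The classical return difference identities~\cite{AM} state that, away from the poles and for real $\omega$,
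\begin{equation}\label{eq:return}
\det T(s)=\frac{\det(s\Id-\bfA_\Sg+\bfB\bfK)}{\det(s\Id-\bfA_\Sg)},\qquad
(T^*T)(\rmi\omega)=\frac1N\sum_{i=1}^N\Bigl(\Id+\frac1\alpha(G_i^*G_i)(\rmi\omega)\Bigr).
\end{equation}
The equality in the next lemma is a form of Bode's integral formula (cf.~\cite{SBG}). We include its proof.

\begin{lemma}\label{lem:trace}
If $\Sg$ is ensemble stabilizable, then
\begin{align}
\tr(\bfB\bfK)&=2\sum_{i=1}^Nh(\clA_{\sigma_i})+\frac1{2\pi}\int_\bbR\log\det(T^*T)(\rmi\omega)\,\rmd\omega\label{eq:bode}\\
&\ge\frac1N\sum_{i=1}^N\Bigl(\tr(BK_{\sigma_i})+2(N-1)h(\clA_{\sigma_i})\Bigr).\label{eq:traceineq}
\end{align}
\end{lemma}
\begin{proof}
By~\eqref{eq:return} the integrand is nonnegative. For complex $\lambda$ and $L\to\infty$ we have
\[
\int_{-L}^L\log|\rmi\omega-\lambda|^2\,\rmd\omega=4L\log L-4L+2\pi|\re\lambda|+o(1).
\]
Apply this to the linear factors of $\det T$. As $\bfA_\Sg-\bfB\bfK$ is stable, the integral term in~\eqref{eq:bode} equals
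$\tr(\bfB\bfK-\bfA_\Sg)-\sum_\lambda|\re\lambda|=\tr(\bfB\bfK)-2h(\bfA_\Sg)$,
where $\lambda$ runs over the eigenvalues of $\bfA_\Sg$. This is~\eqref{eq:bode}. The same computation for a single system gives
\[
\frac1{2\pi}\int_\bbR\log\det\Bigl(\Id+\frac1\alpha(G_i^*G_i)(\rmi\omega)\Bigr)\rmd\omega=\tr(BK_{\sigma_i})-2h(\clA_{\sigma_i}).
\]
Now~\eqref{eq:traceineq} follows from~\eqref{eq:return} and the concavity of $\log\det$.
\end{proof}

\section{A Family of Linear Feedbacks}\label{sec:fb}
For an arbitrary ensemble, $\theta\in[0,\infty]$, and $z\in\bbR^n$, define
\begin{equation}\label{eq:V}
\clV^\theta(z)\coloneqq\inf\Bigl\{2\clJ(\bfx,u)+\frac\theta N\|\bfx(0)-\clE z\|^2\Bigm|(\bfx,u)\text{ admissible},\ \bar x(0)=z\Bigr\},
\end{equation}
with the conventions $\infty\cdot0=0$ and $\inf\emptyset=\infty$. The set where $\clV^\theta$ is finite is a subspace. If it is $\bbR^n$, the next lemma shows that $\clV^\theta(z)=\langle z,P_\Sg^\theta z\rangle$ with $P_\Sg^\theta\succ0$. We then say that the feedback
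\begin{equation}\label{eq:K}
u=-K_\Sg^\theta x,\qquad K_\Sg^\theta\coloneqq\frac1\alpha B^\top P_\Sg^\theta,
\end{equation}
is \emph{well defined}. It does not depend on the true parameter $\sigma$.

Let $\clS$ be the sum of the reachable subspace of $(\bfA_\Sg,\bfB)$ and the stable spectral subspace of $\bfA_\Sg$. Let the columns of $U$ be an orthonormal basis of $\clS$. The restricted pair $(U^\top\bfA_\Sg U,U^\top\bfB)$ is stabilizable, and we denote by $\widehat\bfPi\succ0$ the solution of~\eqref{eq:bigRic} for this pair. For ensemble stabilizable $\Sg$ we take $U=\Id$, so that $\widehat\bfPi=\bfPi_\Sg$.

\begin{lemma}\label{lem:formula}
If $\clV^\theta$ is finite on $\bbR^n$, it is a positive definite quadratic form. For $\theta<\infty$ this is the case if and only if $\clE^\top U$ has rank $n$, and then
\begin{equation}\label{eq:formula}
P_\Sg^\theta=\Bigl(\frac1N\,\clE^\top U\bigl(N\widehat\bfPi+\theta\Id\bigr)^{-1}U^\top\clE\Bigr)^{-1}-\theta\Id .
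\end{equation}
If $\Sg$ is ensemble stabilizable, then $K_\Sg^\theta$ is well defined for all $\theta$, and
\[
\lim_{\theta\to\infty}K_\Sg^\theta=K_\Sg^\infty=\frac1\alpha\bfB^\top\bfPi_\Sg\clE=\bfK\clE ,
\]
which is the gain proposed in~\cite{GKR}.
\end{lemma}
\begin{proof}
On $\bbR^{nN}/\clS$ the dynamics is uncontrolled and has no eigenvalue with negative real part. So admissible states stay in $\clS$, and the minimum of $2\clJ$ for $\bfx(0)=U\xi$ is $\langle\xi,\widehat\bfPi\xi\rangle$. If $\clV^\infty$ is finite, then the range of $\clE$ lies in $\clS$ and $P_\Sg^\infty=\clE^\top U\widehat\bfPi U^\top\clE\succ0$.

Let $\theta<\infty$, $L\coloneqq\frac1N\clE^\top U$, and $H\coloneqq\widehat\bfPi+\frac\theta N\Id$. If $L\xi=z$, then $\frac1N\|U\xi-\clE z\|^2=\frac1N\|\xi\|^2-\|z\|^2$. Hence
\[
\clV^\theta(z)+\theta\|z\|^2=\inf\{\langle\xi,H\xi\rangle\mid L\xi=z\}.
\]
This is finite for all $z$ exactly when $L$ is onto. It is then attained and equals $\langle z,(LH^{-1}L^\top)^{-1}z\rangle$, which gives~\eqref{eq:formula}. For $z\ne0$ the minimizer satisfies $\clV^\theta(z)\ge\langle\xi,\widehat\bfPi\xi\rangle>0$. Finally, for $U=\Id$, a Neumann expansion of~\eqref{eq:formula} gives $P_\Sg^\theta=\clE^\top\bfPi_\Sg\clE+O(\theta^{-1})$.
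\end{proof}

The only standing assumption of this section concerns the true system.

\begin{assumption}\label{ass}
The pair $(\clA_\sigma,B)$ is stabilizable.
\end{assumption}

With $D_i\coloneqq\clA_{\sigma_i}-\clA_\sigma$, we measure the distance between ensemble and plant by
\[
b\coloneqq\|\bar D\|,\qquad
v\coloneqq\Bigl(\frac1N\sum_{i=1}^N\|D_i\|^2\Bigr)^{1/2},\qquad
\delta\coloneqq\max_i\|D_i\| .
\]

\subsection{Comparison of the Optimal Values}
We shall apply the optimal control of the true system to all members of the ensemble. Started from the same point, an unstable member would in general diverge. However, the control decays exponentially, and a small change of the initial state is enough to keep that member in $W$. Definition~\eqref{eq:V} permits such a change when $\theta<\infty$.

Set $\mu\coloneqq1/(4\rho)$. For $M\in\bbR^{n\times n}$, let $\Gamma_\theta(M)$ be the least $\Gamma\ge0$ such that, for every $f$ with $\rme^{\mu t}f\in L^2$, there is $y\in W$ with
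\begin{equation}\label{eq:corr}
\dot y=My+f,\qquad\|y\|_2^2+\theta\|y(0)\|^2\le\Gamma^2\|\rme^{\mu t}f\|_2^2 .
\end{equation}
If there is no such $\Gamma$, put $\Gamma_\theta(M)\coloneqq\infty$. Otherwise the least one exists, since for each $f$ the solutions in $W$ form a finite-dimensional affine space.

\begin{lemma}\label{lem:corr}
The following bounds hold.
\begin{enumerate}
\item[(a)] For each $R>0$ there is $C=C(n,\mu,R)$ such that $\Gamma_\theta(M)^2\le C(1+\theta)$ whenever $\|M\|\le R$ and $\theta<\infty$.
\item[(b)] If $M$ is normal and $\theta<\infty$, then $\Gamma_\theta(M)^2\le4\mu^{-2}+\theta\mu^{-1}$.
\item[(c)] If $M$ is stable, then $\Gamma_\theta(M)\le r(M)\coloneqq\sup_{\re s\ge0}\|(s\Id-M)^{-1}\|$ for all $\theta\in[0,\infty]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $M_0$, choose $\nu\in(0,\mu)$ such that $M_0+\nu\Id$ has no eigenvalue on the imaginary axis. There are a neighborhood of $M_0$ and a number $k$ such that $\|((\rmi\omega-\nu)\Id-M)^{-1}\|\le k$ for all $M$ in this neighborhood and all real $\omega$. Extend $g\coloneqq\rme^{\nu t}f$ by zero to $\bbR$. The Fourier transform provides a real solution $w\in H^1(\bbR)$ of $\dot w=(M+\nu\Id)w+g$, with
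\[
\|w\|_2\le k\|g\|_2,\qquad\|\dot w\|_2\le\bigl(1+k\|M+\nu\Id\|\bigr)\|g\|_2,\qquad\|w(0)\|^2\le2\|w\|_2\|\dot w\|_2 .
\]
Then $y\coloneqq\rme^{-\nu t}w$, $t\ge0$, satisfies~\eqref{eq:corr} with $\Gamma^2=C(1+\theta)$, uniformly near $M_0$. Finitely many such neighborhoods cover the ball $\|M\|\le R$.

(b) After a unitary diagonalization, and taking real parts at the end, it suffices to treat $\dot y=\lambda y+f$ with complex $\lambda$. Let $g\coloneqq\rme^{\mu t}f$. If $\re\lambda\le-\mu/2$, take $y(0)=0$. Young's inequality gives $\|y\|_2\le\frac2\mu\|g\|_2$. Otherwise take $y=\rme^{-\mu t}w$ with
\[
w(t)\coloneqq-\int_t^\infty\rme^{(\lambda+\mu)(t-s)}g(s)\,\rmd s .
\]
Since $\re(\lambda+\mu)>\mu/2$, we have $\|w\|_2\le\frac2\mu\|g\|_2$ and $|w(0)|^2\le\frac1\mu\|g\|_2^2$.

(c) Take $y(0)=0$ and use Plancherel's identity.
\end{proof}

Our estimates are expressed through
\begin{equation}\label{eq:eps}
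\varepsilon\coloneqq2\rho b+\frac1N\sum_{i=1}^N(\rho+\gamma_i)^2\|D_i\|^2,\qquad
\gamma_i\coloneqq\sqrt2\,\Gamma_\theta(\clA_{\sigma_i}).
\end{equation}

\begin{lemma}\label{lem:value}
Let $\theta\in[0,\infty]$ and $\varepsilon<1$. Then $K_\Sg^\theta$ is well defined and
\begin{equation}\label{eq:sandwich}
\frac1{1+\varepsilon}\Pi_\sigma\preceq P_\Sg^\theta\preceq\frac1{1-\varepsilon}\Pi_\sigma .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Lower bound.} Let $(\bfx,u)$ be admissible with $\bar x(0)=z$, and put $s^2\coloneqq\frac1N\sum_i\|x_i-\bar x\|_2^2$. Then $2\clJ(\bfx,u)=\|\bar x\|_2^2+s^2+\alpha\|u\|_2^2$. The mean satisfies $\dot{\bar x}=\clA_\sigma\bar x+Bu+g$ with
\[
g=\bar D\bar x+\frac1N\sum_iD_i(x_i-\bar x),\qquad\|g\|_2\le b\|\bar x\|_2+vs .
\]
Integrating~\eqref{eq:square}, we obtain
\begin{align*}
\langle z,\Pi_\sigma z\rangle
&\le\|\bar x\|_2^2+\alpha\|u\|_2^2+2\rho\|\bar x\|_2\bigl(b\|\bar x\|_2+vs\bigr)\\
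&\le(1+2\rho b+\rho^2v^2)\|\bar x\|_2^2+s^2+\alpha\|u\|_2^2
\le(1+\varepsilon)\,2\clJ(\bfx,u).
\end{align*}
Thus $\langle z,\Pi_\sigma z\rangle\le(1+\varepsilon)\clV^\theta(z)$.

\emph{Upper bound.} Let $(x_\sigma,u_\sigma)$ be the optimal pair with initial state $x_\circ$, and let
$q\coloneqq\langle x_\circ,\Pi_\sigma x_\circ\rangle=\|x_\sigma\|_2^2+\alpha\|u_\sigma\|_2^2$.
By~\eqref{eq:square} and $2\mu\rho=\frac12$,
\[
\frac{\rmd}{\rmd t}\bigl(\rme^{2\mu t}\langle x_\sigma,\Pi_\sigma x_\sigma\rangle\bigr)\le-\frac12\rme^{2\mu t}\|x_\sigma\|^2,
\qquad\text{so}\qquad\|\rme^{\mu t}x_\sigma\|_2^2\le2q .
\]
Hence there are $y_i\in W$, with $y_i=0$ if $D_i=0$, such that
\[
\dot y_i=\clA_{\sigma_i}y_i+D_ix_\sigma,\qquad\|y_i\|_2^2+\theta\|y_i(0)\|^2\le\gamma_i^2\|D_i\|^2q .
\]
The functions $x_i\coloneqq x_\sigma+y_i$ solve $\dot x_i=\clA_{\sigma_i}x_i+Bu_\sigma$. Together with $u_\sigma$ they form an admissible pair with initial mean $z\coloneqq x_\circ+\bar y(0)$. Since $\sum_i\|y_i(0)-\bar y(0)\|^2\le\sum_i\|y_i(0)\|^2$, we get
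\begin{equation}\label{eq:up1}
\clV^\theta(z)\le q+2\langle x_\sigma,\bar y\rangle_2+\frac qN\sum_i\gamma_i^2\|D_i\|^2 .
\end{equation}
Next, $\dot{\bar y}=\clA_\sigma\bar y+\tilde g$ with $\tilde g\coloneqq\bar Dx_\sigma+\frac1N\sum_iD_iy_i$. By~\eqref{eq:adj},
$\frac{\rmd}{\rmd t}\langle p_\sigma,\bar y\rangle=-\langle x_\sigma,\bar y\rangle+\langle p_\sigma,\tilde g\rangle$.
We integrate and use $\|p_\sigma\|_2\le\rho\sqrt q$ to find
\[
\langle x_\sigma,\bar y\rangle_2=\langle\Pi_\sigma x_\circ,z-x_\circ\rangle+\langle p_\sigma,\tilde g\rangle_2
\le\langle\Pi_\sigma x_\circ,z\rangle-q+\rho q\Bigl(b+\frac1N\sum_i\gamma_i\|D_i\|^2\Bigr).
\]
Insert this in~\eqref{eq:up1}. Since $2\rho\gamma_i+\gamma_i^2\le(\rho+\gamma_i)^2$, for every $x_\circ$ we have found $z$ with
\begin{equation}\label{eq:up2}
2\langle\Pi_\sigma x_\circ,z\rangle-\clV^\theta(z)\ge(1-\varepsilon)\langle x_\circ,\Pi_\sigma x_\circ\rangle .
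\end{equation}
If $\Pi_\sigma x_\circ$ is orthogonal to the subspace on which $\clV^\theta$ is finite, then the left-hand side is nonpositive, and so $x_\circ=0$. Therefore this subspace is $\bbR^n$, and $P\coloneqq P_\Sg^\theta\succ0$ exists. The left-hand side of~\eqref{eq:up2} is at most $\langle\Pi_\sigma x_\circ,P^{-1}\Pi_\sigma x_\circ\rangle$. Hence $P^{-1}\succeq(1-\varepsilon)\Pi_\sigma^{-1}$, which is the upper bound.
\end{proof}

\subsection{Stabilization and Cost}
The following theorem is our main result. It assumes neither ensemble stabilizability nor decay of the closed-loop state.

\begin{theorem}\label{thm:main}
Let $(\clA_\sigma,B)$ be stabilizable and $\theta\in[0,\infty]$. With $\varepsilon$ as in~\eqref{eq:eps}, suppose that
\[
\varepsilon<1\qquad\text{and}\qquad\eta\coloneqq\frac{\rho\|B\|}{\sqrt\alpha}\,\frac\varepsilon{1-\varepsilon}<1 .
\]
Then $K_\Sg^\theta$ is well defined, $\clA_\sigma-BK_\Sg^\theta$ is stable, and
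\begin{equation}\label{eq:main}
\sqrt\alpha\,\|K_\Sg^\theta-K_\sigma\|\le\eta,\qquad\clR_\sigma(K_\Sg^\theta)\le\frac{\eta^2}{1-\eta^2}.
\end{equation}
These conclusions hold in each of the following cases, with constants $c,C>0$ that are independent of $N$, $\Sg$, and $\theta$.
\begin{enumerate}
\item[(a)] If $\theta<\infty$, $\max_i\|\clA_{\sigma_i}\|\le R$, and $b+(1+\theta)v^2\le c$, then
\[
\clR_\sigma(K_\Sg^\theta)\le C\bigl(b+(1+\theta)v^2\bigr)^2 .
\]
Here $c$ and $C$ depend only on $(\clA_\sigma,B,\alpha,R)$.
\item[(b)] If all $\clA_{\sigma_i}$ are normal, then {\rm(a)} holds without the bound $R$, and $c$ and $C$ depend only on upper bounds for $\rho$ and $\|B\|/\sqrt\alpha$.
\item[(c)] If $\clA_\sigma$ is stable, $\theta\in[0,\infty]$, and $\delta\le c$, then
\[
\clR_\sigma(K_\Sg^\theta)\le C(b+v^2)^2 .
\]
Here $c$ and $C$ depend only on $(\clA_\sigma,B,\alpha)$.
\end{enumerate}
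\end{theorem}
\begin{proof}
By~\eqref{eq:sandwich}, $\|P_\Sg^\theta-\Pi_\sigma\|\le\rho\varepsilon/(1-\varepsilon)$. This gives the first inequality in~\eqref{eq:main}. Stability and the second inequality follow from Lemma~\ref{lem:gain}(i).

If $\varepsilon\le\frac12$ and $4\rho\|B\|\varepsilon\le\sqrt\alpha$, then $\eta\le\frac12$ and $\clR_\sigma(K_\Sg^\theta)\le6\alpha^{-1}\rho^2\|B\|^2\varepsilon^2$. It remains to bound $\varepsilon$ by means of Lemma~\ref{lem:corr}. In case (a) we obtain $\varepsilon\le C(b+(1+\theta)v^2)$. In case (b), $(\rho+\gamma_i)^2\le2\rho^2+4\Gamma_\theta(\clA_{\sigma_i})^2$ gives
\[
\varepsilon\le2\rho b+(258\rho^2+16\theta\rho)v^2 .
\]
In case (c), take $c\le1/(2r(\clA_\sigma))$. A Neumann series shows that each $\clA_{\sigma_i}$ is stable with $r(\clA_{\sigma_i})\le2r(\clA_\sigma)$. Hence $\varepsilon\le2\rho b+(\rho+3r(\clA_\sigma))^2v^2$.
\end{proof}

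In cases (a) and (b) only averages have to be small. A small fraction of the candidates may be far from the plant, and these candidates need not even be stabilizable.

\begin{remark}[Sharpness]\label{rem:sharp}
Let $n=m=1$, $B=1$, $\clA_\sigma=\sigma$, and $\Sg=(-d,d)$ with $d>0$. Put $w\coloneqq\sqrt{d^2+\alpha^{-1}}$. Substitution in~\eqref{eq:bigRic} shows that
\[
\langle\bfx,\bfPi_\Sg\bfx\rangle=\frac{z^2+2zy+(w/d)y^2}{w-d}\qquad\text{for }\bfx=[z-y\ \ z+y]^\top .
\]
Adding $\theta y^2$ and minimizing over $y$, we find for $\theta<\infty$
\[
(P_\Sg^\theta)^{-1}=w-\frac{\theta d^2}{1+\theta d},\qquad\text{whereas}\qquad
\Pi_\sigma^{-1}=\sqrt{\sigma^2+\alpha^{-1}}-\sigma .
\]
Let $d\to0$ and apply both parts of Lemma~\ref{lem:gain}. At $\sigma=\pm d$ the loss has exact order $d^2=b^2$. Since $K_d-K_{-d}=2d$, no static gain has loss $o(d^2)$ at both parameters. At $\sigma=0$ we have $b=0$, and the loss has exact order $d^4=v^4$ unless $\theta=\sqrt\alpha/2$.

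For $\theta=\infty$, take $\sigma=-1$ and $\Sg=(-1-d,-1+d)$. Allowing a separate control for each member gives $P_\Sg^\infty\ge\frac12(\Pi_{-1-d}+\Pi_{-1+d})\ge\Pi_{-1}+cd^2$ for small $d$, so the order $v^4$ is attained again. The ensemble $(-1+d,-1+d)$ has $K_\Sg^\infty=K_{-1+d}$ and attains the order $b^2$.

Some smallness condition is also needed. For $\Sg=(-d,d)$ we have $P_\Sg^\theta\le\theta+1/d$. So for fixed $\theta<\infty$ and large $d$, the member $\sigma=d$ is not stabilized.
\end{remark}

\subsection{The Feedback without Relaxation}
We now take a closer look at $K_\Sg^\infty$. First we show that the hypotheses of \cite[Thm.~3.6]{GKR} already imply a quadratic estimate, without any smallness.

\begin{theorem}\label{thm:same}
Let $(\clA_\sigma,B)$ be stabilizable, let $\Sg$ be ensemble stabilizable, and put $\kappa\coloneqq2N\|\bfPi_\Sg\|v$. If the solution $x$ of $\dot x=(\clA_\sigma-BK_\Sg^\infty)x$, $x(0)=x_\circ$, lies in $W$, then
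\[
0\le\clJ_\sigma(K_\Sg^\infty;x_\circ)-\clJ_\sigma^*(x_\circ)\le\frac{\kappa^2}2\|x\|_2^2 .
\]
If $\kappa<1$, then $\clA_\sigma-BK_\Sg^\infty$ is stable and $\clR_\sigma(K_\Sg^\infty)\le\kappa^2/(1-\kappa^2)$.
\end{theorem}
\begin{proof}
Write $\bfA_\Sg\clE=\clE\clA_\sigma+\bfD$, so that $\|\bfD\|\le\sqrt Nv$. Multiplying~\eqref{eq:bigRic} by $\clE^\top$ and $\clE$, we see that $P\coloneqq\clE^\top\bfPi_\Sg\clE$ solves
\begin{equation}\label{eq:compress}
\clA_\sigma^\top P+P\clA_\sigma-\frac1\alpha PBB^\top P+\Id+E=0,\qquad
E\coloneqq\bfD^\top\bfPi_\Sg\clE+\clE^\top\bfPi_\Sg\bfD ,
\end{equation}
where $\|E\|\le\kappa$. Thus $p\coloneqq Px$ and $u\coloneqq-K_\Sg^\infty x$ satisfy $\dot p=-\clA_\sigma^\top p-x-Ex$ and $\alpha u=-B^\top p$. Integrating $\frac{\rmd}{\rmd t}\langle p-p_\sigma,x-x_\sigma\rangle$ and using~\eqref{eq:adj} gives
\[
\ell^2\coloneqq\|x-x_\sigma\|_2^2+\alpha\|u-u_\sigma\|_2^2=-\langle Ex,x-x_\sigma\rangle_2\le\kappa\|x\|_2\,\ell .
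\]
The pair $(x_\sigma,u_\sigma)$ minimizes a squared Hilbert norm over an affine space containing $(x,u)$. So the difference of the costs equals $\ell^2/2$, and the first claim follows.

If $\kappa<1$, then~\eqref{eq:compress} gives $\frac{\rmd}{\rmd t}\langle x,Px\rangle\le-(1-\kappa)\|x\|^2$, which proves stability. The bound on $\clR_\sigma$ follows from $\|x\|_2^2\le2\clJ_\sigma(K_\Sg^\infty;x_\circ)$.
\end{proof}

The condition in \cite[Cor.~3.9]{GKR} is $\delta<\beta_1/(2N\beta_2^3)$, where $\beta_1^2\le\beta_2^2$ are the extreme eigenvalues of $\bfPi_\Sg$. It implies $\kappa\le2N\|\bfPi_\Sg\|\delta<1$. By the next lemma, it is never satisfied for a plant that is not stable.

\begin{lemma}\label{lem:vac}
If $\Sg$ is ensemble stabilizable and $2N\|\bfPi_\Sg\|\delta<1$, then $\clA_\sigma$ is stable.
\end{lemma}
\begin{proof}
Let $\bfF\coloneqq\operatorname{diag}(\clA_\sigma,\dots,\clA_\sigma)-\bfB\bfK$. By~\eqref{eq:bigRic},
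$\bfF^\top\bfPi_\Sg+\bfPi_\Sg\bfF\preceq(2\delta\|\bfPi_\Sg\|-\frac1N)\Id\prec0$,
so all solutions of $\dot\bfx=\bfF\bfx$ tend to zero. The difference $y=x_1-x_2$ of two blocks solves $\dot y=\clA_\sigma y$, and its initial value is arbitrary.
\end{proof}

The next theorem shows that the restriction to stable plants in Theorem~\ref{thm:main}(c) is due to the feedback $K_\Sg^\infty$ itself.

\begin{theorem}\label{thm:nec}
Let $(\clA_\sigma,B)$ be stabilizable, and suppose that $\clA_\sigma$ is not stable.
\begin{enumerate}
\item[(i)] For every $d>0$, the supremum of $\clR_\sigma(K_\Sg^\infty)$ over all $N$ and all ensemble stabilizable $\Sg$ with $\delta\le d$ is infinite.
\item[(ii)] If $h(\clA_\sigma)>0$, there are $c,d>0$ such that $\clR_\sigma(K_\Sg^\infty)\ge cN$ for every $N\ge2$ and every ensemble stabilizable $\Sg$ with $\delta\le d$.
\end{enumerate}
\end{theorem}
\begin{proof}
The hypotheses imply $B\ne0$. Put $\tau_0\coloneqq\tr(BK_\sigma-\clA_\sigma)>0$ and
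\[
\tau\coloneqq\tr\bigl(B(K_\Sg^\infty-K_\sigma)\bigr)=\tr(\bfB\bfK)-\tr(BK_\sigma).
\]
We have $\tau\le m\|B\|\|K_\Sg^\infty-K_\sigma\|$. If $\tau>0$, Lemma~\ref{lem:gain}(ii) therefore gives
\begin{equation}\label{eq:tau}
\clR_\sigma(K_\Sg^\infty)\ge\frac{\alpha}{2\rho m^2\|B\|^2}\,\frac{\tau^2}{\tau+\tau_0}.
\end{equation}
This also holds if the closed loop is not stable, since the left-hand side is then infinite.

(i) We may decrease $d$ so that $(\clA_\sigma+t\Id,B)$ is stabilizable for $0\le t\le d$. Choose $t_1,\dots,t_N\in[d/2,d]$ such that the matrices $\clA_{\sigma_i}\coloneqq\clA_\sigma+t_i\Id$ have pairwise disjoint spectra. Then $\Sg$ is ensemble stabilizable and $h(\clA_{\sigma_i})\ge d/2$. By~\eqref{eq:bode}, $\tau\ge Nd-\tr(BK_\sigma)$. Now let $N\to\infty$ in~\eqref{eq:tau}.

(ii) Let $h_0\coloneqq h(\clA_\sigma)$. By continuity there is $d>0$ such that $\delta\le d$ implies $h(\clA_{\sigma_i})\ge\frac34h_0$ and $\tr(BK_{\sigma_i})\ge\tr(BK_\sigma)-\frac12h_0$ for all $i$. By~\eqref{eq:traceineq},
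\[
\tau\ge\tfrac32(N-1)h_0-\tfrac12h_0\ge\tfrac12Nh_0\ge h_0 .
\]
Hence $\tau^2/(\tau+\tau_0)\ge Nh_0^2/(2h_0+2\tau_0)$, and~\eqref{eq:tau} gives the claim.
\end{proof}

\subsection{Comparison with the Best Common Gain}\label{sec:best}
Let $f(K,M)$ be the closed-loop cost of the gain $K$ for the pair $(M,B)$, summed over an orthonormal basis of initial states. The averaged cost of $K$ is $\clF_\Sg(K)\coloneqq\frac1N\sum_if(K,\clA_{\sigma_i})$. We take the mean of the ensemble as the reference matrix $\clA_\sigma$. As Remark~\ref{rem:sharp} shows, a common gain may have to lose order $v^2$ against the individual optimal gains. The next result says that $K_\Sg^\theta$ attains the smallest possible averaged loss up to order $v^4$.

\begin{theorem}\label{thm:best}
Let $(\clA_\sigma,B)$ be stabilizable. Fix $\theta<\infty$, or let $\theta=\infty$ and $\clA_\sigma$ be stable. There are $c,C>0$, independent of $N$, such that every ensemble with $b=0$ and $\delta\le c$ satisfies
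\[
\clF_\Sg(K_\Sg^\theta)-\inf_{K\in\bbR^{m\times n}}\clF_\Sg(K)\le Cv^4 .
\]
\end{theorem}
\begin{proof}
The function $f$ is smooth where $M-BK$ is stable. By~\eqref{eq:loss},
\[
f(K_\sigma+\Delta,\clA_\sigma)=f(K_\sigma,\clA_\sigma)+\frac\alpha2\tr(\Delta X\Delta^\top)+O(\|\Delta\|^3),\qquad
X\coloneqq\int_0^\infty\rme^{Ft}\rme^{F^\top t}\,\rmd t\succ0,
\]
where $F\coloneqq\clA_\sigma-BK_\sigma$. So there are a closed ball $\mathcal B$ around $K_\sigma$ and $c>0$ such that, for $K\in\mathcal B$ and $\|M-\clA_\sigma\|\le c$, the function $f$ has bounded derivatives up to order three and is uniformly strongly convex in $K$.

Expand $\nabla_Kf(K_\sigma,\cdot)$ at $\clA_\sigma$, where it vanishes, and use $\bar D=0$. This gives $\|\nabla\clF_\Sg(K_\sigma)\|\le Cv^2$. Theorem~\ref{thm:main} and the bounds for $\varepsilon$ in its proof give $\|K_\Sg^\theta-K_\sigma\|\le Cv^2$. For small $c$ it follows that $K_\Sg^\theta\in\mathcal B$ and $\|\nabla\clF_\Sg(K_\Sg^\theta)\|\le Cv^2$. By strong convexity, $\clF_\Sg(K_\Sg^\theta)-\min_{\mathcal B}\clF_\Sg\le Cv^4$.

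It remains to exclude $K\notin\mathcal B$. For small $c$, the distance $\|K-K_{\sigma_i}\|$ is at least half the radius of $\mathcal B$, and $\tr(BK-\clA_{\sigma_i})\le C(1+\|K-K_{\sigma_i}\|)$. By Lemma~\ref{lem:gain}(ii), $f(K,\clA_{\sigma_i})\ge f(K_{\sigma_i},\clA_{\sigma_i})+c_1$ for all $i$, where $c_1>0$ remains valid when $c$ is decreased. By continuity, $f(K_\Sg^\theta,\clA_{\sigma_i})<f(K_{\sigma_i},\clA_{\sigma_i})+c_1$ for small $c$. Thus $\clF_\Sg(K)>\clF_\Sg(K_\Sg^\theta)$.
\end{proof}

The same proof applies to the Riccati gain $K_\sigma$ of the mean matrix. In this regime the averaged costs of the two designs therefore agree up to $O(v^4)$.

\section{Examples}\label{sec:ex}

\subsection{The Oscillator}
As in \cite[Sect.~4.1]{GKR}, let
\[
\clA_\sigma=\begin{bmatrix}0&1\\-1&-\sigma\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Theorem~\ref{thm:main}(a) applies at every $\sigma\in\bbR$. For pairwise distinct $\sigma_i$ the spectra are disjoint, so $\Sg$ is ensemble stabilizable. The simulations in~\cite{GKR} show that $K_\Sg^\infty$ stabilizes members with negative damping, which by Lemma~\ref{lem:vac} is not covered by \cite[Cor.~3.9]{GKR}. For this example stabilization can be proved without smallness.

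\begin{lemma}
Let the $\sigma_i$ be pairwise distinct, and let $S\coloneqq\sum_i\max\{-\sigma_i,0\}$. For $\theta=\infty$, and for all sufficiently large $\theta$ (depending on $\Sg$ and $\alpha$), the gain $K_\Sg^\theta$ stabilizes every oscillator with $\sigma\ge-2S$. In particular, it stabilizes every member of the ensemble.
\end{lemma}
\begin{proof}
A gain $[k_1\ k_2]$ leads to the closed-loop polynomial $s^2+(\sigma+k_2)s+1+k_1$. So it suffices to show $1+k_1>0$ and $k_2>2S$. By Lemma~\ref{lem:formula} we only need to do this for $K_\Sg^\infty$. Since $G_i(0)=[1\ 0]^\top$ for all $i$, we have $1+k_1=T(0)$. This is positive by~\eqref{eq:return}, because $\det(-\bfA_\Sg)=1$ and $\bfA_\Sg-\bfB\bfK$ is stable. Further, $h(\clA_{\sigma_i})=\max\{-\sigma_i,0\}$ and the integral in~\eqref{eq:bode} is positive. Hence $k_2=\tr(\bfB\bfK)>2S$.
\end{proof}

Each unstable member adds to the gain. This explains both the robustness for the oscillator and the loss of optimality in Theorem~\ref{thm:nec}.

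\subsection{A Closed Compartment Model}
For the closed catenary model in \cite[Sect.~4.2.1]{GKR}, it is shown there that no ensemble is ensemble stabilizable, although each system with positive flow rates is controllable. So the construction of~\cite{GKR} is not available. Theorem~\ref{thm:main}(a) still applies. For finite $\theta$ and ensembles close to the true parameter, formula~\eqref{eq:formula} gives a stabilizing feedback with loss $O((b+v^2)^2)$.

\subsection{Spectral Heat Equation}
The Galerkin model with $n$ modes in \cite[Sect.~4.3]{GKR} has one input and
\[
\clA_\sigma=\operatorname{diag}\Bigl(\sigma-\frac{j^2}4\Bigr)_{j=1}^n,\qquad
B_j=\frac2{j\pi}\Bigl(\cos\frac{j\omega_1}2-\cos\frac{j\omega_2}2\Bigr).
\]
We assume $B_j\ne0$ for all $j$, which holds for $(\omega_1,\omega_2)=(1,2)$. The norm $\|B\|$ is bounded uniformly in $n$. For fixed $\sigma$, so is $\rho$. Indeed, a fixed feedback stabilizing the finitely many modes with $\sigma-j^2/4>-1$ gives a control with $\|u\|_2\le C\|x_\circ\|$, and the remaining modes have $L^2$ norm at most $\|x_\circ\|+\|B\|\|u\|_2$. By Theorem~\ref{thm:main}(b), for $\theta<\infty$,
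\[
\clR_\sigma(K_\Sg^\theta)\le C\Bigl(|\bar\sigma-\sigma|+\frac{1+\theta}N\sum_{i=1}^N|\sigma_i-\sigma|^2\Bigr)^2
\]
whenever the expression in parentheses is at most $c$. Here $c$ and $C$ depend neither on $N$ nor on the number of modes. In contrast, $K_\Sg^\infty$ can fail to stabilize any member, however small the uncertainty is.

\begin{theorem}\label{thm:heat}
Let $n\ge2$, $1<\sigma<\frac94$, and $B_j\ne0$ for all $j$. There is an open interval $I\ni\sigma$ with the following property. For any two distinct $\sigma_1,\sigma_2\in I$, the ensemble $\Sg=(\sigma_1,\sigma_2)$ is ensemble stabilizable, but $\clA_{\sigma'}-BK_\Sg^\infty$ has a positive eigenvalue for every $\sigma'\in I$.
\end{theorem}
\begin{proof}
Put $a_j\coloneqq\sigma-j^2/4$, so that $a_1>a_2>0$ and $a_j<0$ for $j\ge3$. Each member is controllable. If $I$ is short, the two spectra are disjoint, so $\Sg$ is ensemble stabilizable. Since $\bfA_\Sg$ is symmetric, \eqref{eq:bigRic} shows that $H\coloneqq\bfA_\Sg+\frac12\bfPi_\Sg^{-1}$ satisfies
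\[
H^2=\bfA_\Sg^2+\frac1{2\alpha}\bfB\bfB^\top,\qquad\bfPi_\Sg(\bfA_\Sg-\bfB\bfK)\bfPi_\Sg^{-1}=-H .
\]
Thus the eigenvalues of $\bfA_\Sg-\bfB\bfK$ are the negative square roots of those of $H^2$.

Let $\sigma_1,\sigma_2\to\sigma$. In the coordinates $(x_1\pm x_2)/\sqrt2$, the matrix $H^2$ tends to $\operatorname{diag}(\clA_\sigma^2+\frac1\alpha BB^\top,\clA_\sigma^2)$. Let $\zeta_1\le\dots\le\zeta_n$ and $\nu_1\le\dots\le\nu_n$ be the positive square roots of the eigenvalues of the first and of the second block. The $\nu_j$ are the numbers $|a_j|$, and rank-one interlacing gives $\zeta_j\le\nu_{j+1}$ for $j<n$. By~\eqref{eq:return}, $T$ converges, locally uniformly away from the $a_j$, to
\[
T_0(s)=\prod_{j=1}^n\frac{(s+\zeta_j)(s+\nu_j)}{(s-a_j)^2}
=\frac{(s+a_1)^2(s+a_2)^2}{(s-a_1)^2(s-a_2)^2}\prod_{j=1}^n\frac{s+\zeta_j}{s+\nu_j}.
\]
By the definition of $T$ and $K_\Sg^\infty=\bfK\clE$, the residues of $T$ at $\sigma_1-j^2/4$ and $\sigma_2-j^2/4$ add up to $(K_\Sg^\infty)_jB_j$. Integration over a small circle around $a_j$ shows that $K_\Sg^\infty$ converges to the gain $\widetilde K$ with $\widetilde K_jB_j=r_j\coloneqq\operatorname{Res}_{a_j}T_0$.

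Let $\phi(s)\coloneqq(s-a_2)^2T_0(s)$. Then $\phi(a_2)>0$, $r_2=\phi'(a_2)$, and
\[
\frac{\phi'(a_2)}{\phi(a_2)}=\frac2{a_1+a_2}+\frac1{a_2}+\frac2{a_1-a_2}
+\sum_{j=1}^n\Bigl(\frac1{a_2+\zeta_j}-\frac1{a_2+\nu_j}\Bigr).
\]
By interlacing, the sum is at least $-1/(a_2+\nu_1)>-1/a_2$. Hence $r_2>0$, and
\[
\det(a_2\Id-\clA_\sigma+B\widetilde K)=r_2\prod_{j\ne2}(a_2-a_j)<0 .
\]
If $I$ is short, the characteristic polynomial of $\clA_{\sigma'}-BK_\Sg^\infty$ is also negative at $a_2$. Being monic, it has a real root larger than $a_2$.
\end{proof}

\section{Conclusions}
Prescribing only the mean of the copies of the state gives an ensemble feedback that is stabilizing and suboptimal of second order near every stabilizable plant. The estimate is uniform in the size of the ensemble and does not need ensemble stabilizability. The original feedback of~\cite{GKR} satisfies such a uniform estimate exactly near stable plants. These uniform results are local. For widely spread ensembles, the oscillator and Remark~\ref{rem:sharp} show that a large $\theta$ can be preferable, and we do not have a general rule for choosing $\theta$ in that regime.

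\begin{thebibliography}{99}
\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore. \emph{Optimal Control: Linear Quadratic Methods}. Prentice Hall, 1990.
\bibitem{BMW} H.~H. Bauschke, S.~M. Moffat, and X.~Wang. The resolvent average for positive semidefinite matrices. arXiv:0910.3705, 2009.
\bibitem{Bet} P.~Bettiol, D.~Inoue, M.~G\'omez-Aedo, D.~Kalise, and R.~B. Vinter. Averaged-cost control with shared feedback under model uncertainty. arXiv:2611.19019, 2026.
\bibitem{Com} P.~L. Combettes. Resolvent and proximal compositions. arXiv:2209.06200, 2022.
\bibitem{Cor} D.~J. Cornejo. Resolvent compositions for positive linear operators. arXiv:2509.07251, 2025.
\bibitem{Fuj} T.~Fujinami, B.~D. Lee, N.~Matni, and G.~J. Pappas. Policy gradient for LQR with domain randomization. In \emph{Proc. 64th IEEE Conf. Decision and Control}, pages 4174--4181, 2025.
\bibitem{GKR} P.~A. Guth, K.~Kunisch, and S.~S. Rodrigues. Ensemble feedback stabilization of linear systems. arXiv:2306.01079, 2023. Journal version: \emph{Appl. Math. Optim.}, 92(1):21, 2025.
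\bibitem{GKR2} P.~A. Guth, K.~Kunisch, and S.~S. Rodrigues. Tracking optimal feedback control under uncertain parameters. \emph{Physica D}, 467:134245, 2024.
\bibitem{LR} P.~Lancaster and L.~Rodman. \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.
\bibitem{MTR} H.~Mania, S.~Tu, and B.~Recht. Certainty equivalence is efficient for linear quadratic control. In \emph{Advances in Neural Information Processing Systems 32}, 2019.
\bibitem{PPF} A.~Pesare, M.~Palladino, and M.~Falcone. Convergence results for an averaged LQR problem with applications to reinforcement learning. \emph{Math. Control Signals Systems}, 33(3):379--411, 2021.
\bibitem{SW} M.~Sch\"onlein and F.~Wirth. Ensemble feedback methods for families of linear systems. arXiv:2606.22192, 2026.
\bibitem{SBG} M.~M. Seron, J.~H. Braslavsky, and G.~C. Goodwin. \emph{Fundamental Limitations in Filtering and Control}. Springer, 1997.
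\bibitem{SF} M.~Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. In \emph{Proc. 37th Int. Conf. Machine Learning}, 2020.
\end{thebibliography}

\end{document}
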